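# Optimal Width–Depth Trade-offs for Quantum Circuits Implementing Tensor-Decomposed Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum physics-informed neural networks (QPINNs) need circuits that output structured polynomials cheaply. Wang, Lisser, Sreekumar and Toffano implement a sum of $R$ products of $D$ univariate polynomials of degree $L$ with width $2D+\lceil\log R\rceil+1$ and depth $O(RDL\log R)$. We show that, for every $m\ge2$, the same polynomial can be implemented exactly with width $\lceil\log R\rceil+\lceil\log D\rceil+m$, size $O(RDL)$ and depth $O(RDL/m+\log(2RDL))$. The scaling factor also shrinks by $2^D$. When $RDL\le(L+1)^D$, the size is optimal up to a constant factor, and so is the depth at every width above $2\log(RD)+O(1)$. A Borsuk–Ulam argument further shows that every product of $D$ nonconstant univariate polynomials needs $\lceil\log D\rceil$ qubits, whatever the depth and the scaling factor. This determines its least width to within two qubits.

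## 1 Introduction

**Classical challenges.** A polynomial of degree $L$ in each of $D$ variables has $(L+1)^D$ coefficients, too many for high-dimensional partial differential equations (PDEs). A decomposition into $R$ products of univariate factors needs only $O(RDL)$ coefficients. It suits PDEs with nearly separable solutions, such as that of the Merton portfolio problem.

**Quantum opportunities.** L. Wang, Lisser, Sreekumar and Toffano [1] base a QPINN on this decomposition. Their main result [1, Theorem 3] is a parameterized quantum circuit (PQC) that outputs the polynomial exactly, up to a scaling factor. It has width $2D+\lceil\log R\rceil+1$, depth $O(RDL\log R)$ and $O(RDL)$ parameters.

**Quantum limitations.** That circuit spends two qubits on each variable, yet its depth bound is still linear in $D$. It processes each factor by quantum signal processing (QSP), which is sequential in the degree. It also assumes that each factor is bounded by $1/2$. The output is then at most $2^{-D}$ in absolute value, so resolving it takes exponentially many measurements.

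**Our approach.** We cut a QSP sequence into blocks and evaluate each block by Fourier interpolation, which is parallel but loses a factor $1/2$. Each block is unitary, so one round of amplitude amplification removes this loss exactly. We then multiply the factors by an interleaving of serial and parallel steps whose average overhead is constant. For the width lower bound, we continue the output probability of a circuit to complex inputs and show that too few qubits would force a sum of real squares to be negative.

### Related works

Yu et al. [2] implement multivariate polynomials one monomial at a time. Trigonometric QSP [3, 4] removes the bound $1/2$ for a single factor. Jing et al. [5] share encoding gates between the branches of an index register, following [6], and obtain optimal query counts. Their general circuit has a number of branches exponential in $D$. Low [7] and C. Wang et al. [8] study the query complexity and normalization of multivariate operator transformations. Our subject is instead the width and depth in elementary gates.

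The parallel QSP of Martyn et al. [9], designed for functions of density matrices, reduces query depth by a factor $k$ with a sampling overhead exponential in $k$. Our interpolation step adapts an idea of Alase [10], and oblivious amplitude amplification is due to Berry et al. [11]. A Fourier grid is also combined with this amplification in [8]. We use the depth-optimal multiplexers and state preparation of [12, 13].

Our serial multiplication step is the compression gadget of Low and Wiebe [14], which is used recursively in [15]. The case $m=2$ of our main theorem amounts to combining this gadget with index-controlled QSP. The new part of the construction is the optimal reduction of depth as $m$ grows.

Vasconcelos and Gilyén [16] prove a logarithmic ancilla bound for multiplying unknown block encodings at unit normalization, within a prescribed circuit class. Our width bound concerns known scalar factors and allows any circuit and any normalization. Its use of the Borsuk–Ulam theorem is inspired by Dai, Lam and Peng [17]. Our size bound combines standard parameter counting with tangent spaces at monomials, an idea from the study of secant varieties [18].

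### Main contribution

- We parallelize univariate QSP exactly, down to logarithmic depth, with linear size and no loss of amplitude.
- We improve the width, depth and scaling factor of [1, Theorem 3] simultaneously, and give a trade-off between width and depth.
- We prove matching size and depth lower bounds. We also prove a width lower bound that is tight up to a constant factor for ranks polynomial in $D$.

Section 2 fixes the model, Section 3 states the results, and Section 4 concludes. The proofs are in Appendices A and B.

## 2 Background

### 2.1 Quantum models

Logarithms are to base two, and all implied constants are absolute. For $\boldsymbol x\in[-1,1]^D$, put
$$\theta_j=\arccos x_j,\qquad z_j=e^{i\theta_j},\qquad E(z)=\operatorname{diag}(1,z).$$

**Definition 1 (PQC).** A PQC is a unitary circuit $W(\boldsymbol x)$ made of CNOT gates, single-qubit gates independent of $\boldsymbol x$, and *encoding gates* $E(z_j)^{\pm1}$. Its output is
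$$f(\boldsymbol x)=\langle0|W^\dagger(\boldsymbol x)Z^{(0)}W(\boldsymbol x)|0\rangle,$$
where $Z^{(0)}$ acts on the first qubit. Its *width* counts all qubits, its *size* counts gates, and its *depth* counts layers of gates on disjoint qubits.

This is the elementary gate model of [1]. Indeed, $E(z_j)$ equals $R_z(\theta_j)$ up to a global phase, and the gates $R_z(\pm\theta_j)$ arise on decomposing a controlled $R_x(-2\arccos x_j)$. In the lower bounds we allow the more general encoding gates $\operatorname{diag}(1,e^{ic\theta_j})$, with a separate real $c$ for each gate. These cover all encoding rotations in [1].

The number of real parameters is at most four times the size. An ancilla is *clean* if it starts in $|0\rangle$ and is always returned to $|0\rangle$.

### 2.2 Polynomial variants

**Definition 2 (Tensor-decomposed polynomial).** For integers $R,D,L\ge1$, a tensor-decomposed (TD) polynomial is
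$$p(\boldsymbol x)=\sum_{r=1}^R\lambda_r\prod_{j=1}^Dp_{r,j}(x_j),\tag{1}$$
where the $\lambda_r$ are real and not all zero, and each $p_{r,j}$ is a real polynomial of degree at most $L$ with $|p_{r,j}|\le1$ on $[-1,1]$. We write
$$\Lambda=\sum_r|\lambda_r|,\qquad w_0=\lceil\log R\rceil+\lceil\log D\rceil .$$

In [1] the factors are bounded by $1/2$. Doubling every factor of such a decomposition gives one of the form (1), with $\Lambda$ divided by $2^D$.

## 3 Main results

### 3.1 Polynomial resource summary

| Bound on factors | Width | Depth | Reference |
|---|---|---|---|
| $1/2$ | $2D+\lceil\log R\rceil+1$ | $O(RDL\log R)$ | [1, Theorem 3] |
| $1$ | $w_0+2$ | $O(RDL)$ | Theorem 3 |
| $1$ | $2D+\lceil\log R\rceil+1$ | $O(RL+\log D)$ | Theorem 3 |
| $1$ | $O(RDL/\log(2RDL))$ | $O(\log(2RDL))$ | Theorem 3 |
| $1$ | any $w\ge2w_0+2$ | $\Theta(RDL/w+\log(RDL))$ | Corollary 6 |

*Table 1. Resources for outputting $p/\Lambda$ exactly. Every row has $O(RDL)$ parameters. The last row assumes $3\le RDL\le(L+1)^D$.*

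### 3.2 Polynomial implementation

#### 3.2.1 Univariate case

We first implement a family of univariate polynomials selected by an address register. Write $z=e^{i\arccos x}$.

**Proposition 1 (Parallel circuit for univariate polynomials).** *Let $M=2^a$, and let $q_\alpha$, for $\alpha\in\{0,1\}^a$, be real polynomials of degree at most $L$ with $|q_\alpha|\le1$ on $[-1,1]$. There are single-qubit unitaries $U_\alpha(z)$ with*
$$\langle0|U_\alpha(z)|0\rangle=z^Lq_\alpha(x)$$
*and the following property. For every integer $v\ge0$, the unitary $\sum_\alpha|\alpha\rangle\langle\alpha|\otimes U_\alpha(z)$ has an exact circuit with at most $v$ clean ancillas, size $O(ML)$, $O(L)$ encoding gates, and depth*
$$O\!\left(\frac{ML}{v+1}+\log(2ML)\right).$$

See Appendix A.2 for the proof. It uses the fact that $x$ is classical, so that encoding gates can act on many qubits at once.

#### 3.2.2 Multivariate case

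The next result multiplies amplitudes in batches, with constant average depth between batches.

**Proposition 2 (Circuit for products).** *Let $s,t\ge0$ be integers and $U_1,\dots,U_{2^{s+t}}$ single-qubit unitaries. There is a circuit $V$ on at most $5\cdot2^t+s$ qubits, and on $s+1$ qubits if $t=0$, such that*
$$\langle0|V|0\rangle=\prod_j\langle0|U_j|0\rangle .$$
*It uses each $U_j$ once, in $2^s$ rounds of $2^t$ simultaneous gates. The circuits between the rounds do not depend on the $U_j$. They have total size $O(2^{s+t})$ and total depth $O(2^s)$.*

See Appendix A.3 for the proof.

### 3.3 Tensor-decomposed polynomial implementation

**Theorem 3 (Width–depth trade-off for TD polynomials).** *For every TD polynomial (1) and every integer $m\ge2$, there is a PQC with*
$$f(\boldsymbol x)=p(\boldsymbol x)/\Lambda\qquad\text{for all }\boldsymbol x\in[-1,1]^D .$$
*It has width at most $\lceil\log R\rceil+\lceil\log D\rceil+m$, size $O(RDL)$, and depth*
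$$O\!\left(\frac{RDL}{m}+\log(2RDL)\right).$$
*It uses $O(L)$ encoding gates for each variable.*

See Appendix A.4 for the proof. The choice $m=2D+1-\lceil\log D\rceil$ keeps the width of [1] and gives depth $O(RL+\log D)$.

Estimating $p(\boldsymbol x)$ to accuracy $\varepsilon$ takes $O(\Lambda^2/\varepsilon^2)$ measurements, so the smaller scaling factor lowers this bound by $4^D$. For $R=1$, normalizing every factor gives $\Lambda=\max|p|$. No smaller scaling factor is possible, since $|f|\le1$.

### 3.4 Optimality

**Theorem 4 (Width lower bound).** *Let $p(\boldsymbol x)=\prod_{j=1}^Dp_j(x_j)$, where every $p_j$ is a nonconstant real polynomial. Any PQC that outputs $p/\Lambda'$ on $[-1,1]^D$, for any $\Lambda'>0$, has width at least $\lceil\log D\rceil$.*

**Theorem 5 (Size and depth lower bounds).** *Suppose $3\le RDL\le(L+1)^D$. Put $S=RDL/24$ and take all $\lambda_r=1$ in (1). For almost every choice of the coefficients of the factors, the following holds. Any PQC of width $w$ that outputs $p/\Lambda'$, for any $\Lambda'>0$, has size at least $S$ and depth at least $\max\{S/w,\log(S+1)\}$.*

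See Appendix B for the proofs. The condition $RDL\le(L+1)^D$ describes, up to a constant factor, the range in which the decomposition saves parameters.

**Corollary 6 (Optimal resources).**

1. *If $3\le RDL\le(L+1)^D$ and $w\ge2w_0+2$, the least depth that suffices for all TD polynomials at width $w$ is $\Theta(RDL/w+\log(RDL))$. It is attained together with the optimal size $\Theta(RDL)$.*
2. *The least width that suffices for all TD polynomials lies between $\lceil\log D\rceil$ and $w_0+2$.*
3. *For each product of $D$ nonconstant factors, the least width lies between $\lceil\log D\rceil$ and $\lceil\log D\rceil+2$.*

*Proof.* For part 1, use Theorem 3 with $m=w-w_0\ge w/2$, together with Theorem 5. For parts 2 and 3, use Theorem 3 with $m=2$, together with Theorem 4. ∎

## 4 Conclusion

We have determined the optimal size and depth of exact circuits for TD polynomials at every width above a logarithmic threshold. Qubits are saved even in small cases. The polynomial classes in the two portfolio experiments of [1], with $(D,R)=(2,1)$ and $(3,2)$, fit on 3 and 5 qubits instead of 5 and 8.

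The lower bounds concern exact unitary circuits, as in [1]. They do not cover approximate outputs or mid-circuit resets, and we make no claim about trainability. We leave open whether the term $\log R$ in the width is necessary. It affects the order of the width only when $R$ is superpolynomial in $D$.

## Appendix A: Implementing polynomials derivation

### A.1 Known tools

**Lemma 7.**

(a) *([3, 4]; see also [5, Corollary 2].) Let $P\in\mathbb C[z]$ have degree at most $d$, with $|P|\le1$ on the unit circle. There are $A_0,\dots,A_d\in U(2)$ such that, on the circle,*
$$\langle0|A_0E(z)A_1\cdots E(z)A_d|0\rangle=P(z).$$

(b) *([12, Lemma 12], [13, Theorem 2].) For every $u\ge0$, an $n$-qubit multiplexer $\sum_y|y\rangle\langle y|\otimes A_y$ with $A_y\in U(2)$ has an exact circuit with $u$ clean ancillas, size $O(2^n)$ and depth $O(n+2^n/(n+u))$. The same bounds hold for preparing any $n$-qubit state.*

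(c) *([13, Lemma 5].) A NOT gate with $n$ controls has an exact circuit of size $O(n)$ without ancillas.*

(d) *([19].) The Fourier transform on $n$ qubits has an exact circuit of size $O(n^2)$ and depth $O(n)$ without ancillas.*

We also use trees of CNOT gates, which spread a computational-basis bit over $c$ qubits with $c-1$ gates in depth $\lceil\log c\rceil$.

### A.2 Univariate case

**Lemma 8.** *Let $M=2^a$, let $K$ be a power of two, and let $u\ge1$ be an integer. For $\alpha\in\{0,1\}^a$, let $U_\alpha(z)$ be a $2\times2$ matrix polynomial of degree at most $K$ that is unitary on the unit circle. Then*
$$\mathbf U(z)=\sum_\alpha|\alpha\rangle\langle\alpha|\otimes U_\alpha(z)$$
*has an exact circuit with $\log K+2+u$ clean ancillas, size $O(MK)$, $O(K)$ encoding gates and depth $O(MK/u+\log(2MK))$.*

*Proof.* **Interpolation.** Put $N=4K$ and add a register of $\log N$ qubits. On it, define
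$$T|n\rangle=|n-1\bmod N\rangle,\qquad\Phi|n\rangle=z^n|n\rangle .$$
Let $H_N$ apply Hadamard gates to all its qubits, and let $H_K$ apply them to the $\log K$ least significant ones. Write $\mathbf U(z)=\sum_{k=0}^KC_kz^k$ and set $\mathbf U(T)=\sum_kC_k\otimes T^k$.

The Fourier transform $F$ diagonalizes $T$, with eigenvalues $\omega^y$, where $\omega=e^{2\pi i/N}$. Hence, up to the order of the registers,
$$\mathbf U(T)=F\Big(\sum_{\alpha,y}|\alpha,y\rangle\langle\alpha,y|\otimes U_\alpha(\omega^y)\Big)F^\dagger .\tag{2}$$
This is a unitary that does not depend on $z$. Define
$$B=H_K\,\Phi^\dagger\,\mathbf U(T)\,\Phi\,H_N .$$
For $0\le n<K$ and $0\le k\le K$ we have $n+k<N$, so
$$\langle0|H_K\Phi^\dagger T^k\Phi H_N|0\rangle=\frac1{\sqrt{KN}}\sum_{n=0}^{K-1}z^{-n}z^{n+k}=\frac{z^k}2 .$$
Let $\Pi$ project the added register onto $|0\rangle$. We have shown that $A:=\Pi B\Pi=\frac12\mathbf U(z)\Pi$.

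**Amplification.** Put $Q=2\Pi-I$. Expanding the two copies of $Q$ gives
$$-\Pi BQB^\dagger QB\Pi=3A-4AA^\dagger A=\mathbf U(z)\Pi,$$
where the last equality uses the unitarity of $\mathbf U(z)$. The right side preserves norms on the range of $\Pi$. The unitary $-BQB^\dagger QB$ therefore applies $\mathbf U(z)$ and returns the added register exactly to $|0\rangle$.

**Resources.** By Lemma 7(b) and (d), the unitary (2) has size $O(MK)$ and depth $O(MK/u+\log(2MK))$ with $u$ clean ancillas. By Lemma 7(c), $Q$ has size $O(\log N)$.

To implement $\Phi$, put $u'=\min\{u,N\}$. Spread the bit of weight $2^\ell$ over $c_\ell=\lceil u'2^\ell/N\rceil\le2^\ell$ qubits, including itself. Distribute $2^\ell$ gates $E(z)$ as evenly as possible among these qubits, and then undo the copying. Doing this for all $\ell$ at once takes $\sum_\ell(c_\ell-1)\le u'$ ancillas. Each qubit receives at most $\lceil N/u'\rceil$ encoding gates. Thus $\Phi$ has size $O(N)$, depth $O(N/u+\log N)$ and $N-1$ encoding gates.

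Each of these components, or its inverse, is used a constant number of times, and all share the same $u$ ancillas. ∎

*Proof of Proposition 1.* Put $d=2L$. The polynomial $z^Lq_\alpha((z+z^{-1})/2)$ has degree at most $d$ and is bounded by $1$ on the circle. By Lemma 7(a), it is the top-left entry of some product
$$U_\alpha(z)=A_{\alpha,0}E(z)A_{\alpha,1}\cdots E(z)A_{\alpha,d}.\tag{3}$$
If $v\le2$, implement (3) directly, with $d+1$ ancilla-free multiplexers and $d$ uncontrolled encoding gates. The size, and hence the depth, is $O(ML)$.

If $v\ge3$, put $u=\lfloor v/3\rfloor\ge(v+1)/6$. Let $K$ be the largest power of two not exceeding $\min\{d,u^2\}$. Cut (3), at the same places for every $\alpha$, into $\lceil d/K\rceil\le2d/K$ blocks with at most $K$ encoding gates each. Apply Lemma 8 to the blocks in turn. The ancillas are clean, so they can be reused, and their number is at most
$$2\log u+2+u\le3u\le v.$$
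The total size is $O(Md)$, there are $O(d)$ encoding gates, and the depth is
$$O\!\left(\frac{Md}u+\frac dK\log(2MK)\right).$$
If $u^2\ge d$, then $d/2<K\le d$ and the second term is $O(\log(2ML))$. Otherwise $K>u^2/2$. Since $\log(2MK)=O(M\sqrt K)$, the second term is then $O(Md/\sqrt K)=O(Md/u)$. ∎

### A.3 Multivariate case

*Proof of Proposition 2.* Call $\langle0|V|0\rangle$ the *value* of a circuit $V$. Given two circuits $V',V''$ of width $n$, there are two ways to multiply their values.

- A *parallel step* forms $V'\otimes V''$, of width $2n$.
- A *serial step* forms $V''CV'$, of width $n+1$. Here $V'$ and $V''$ act on the same $n$ qubits, and $C$ flips a new qubit unless those $n$ qubits are all zero.

In the serial step, projecting the new qubit onto $|0\rangle$ on both sides turns $C$ into $|0^n\rangle\langle0^n|$, so the values do multiply. By Lemma 7(c), $C$ has size $O(n)$.

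Start with the $2^{s+t}$ one-qubit circuits $U_j$. At each step, pair up all current circuits and combine every pair in the same way. Perform $s$ serial steps. After each even-numbered one, insert a parallel step if fewer than $t$ have been made. Perform any remaining parallel steps at the end. The resulting circuit has the required value and $2^s$ rounds of $2^t$ gates $U_j$.

The number of parallel steps before the $i$-th serial step is
$$k_i=\min\{t,\lfloor(i-1)/2\rfloor\}.$$
Every parallel step doubles all qubits present. So after $i$ serial and $k$ parallel steps of this schedule, the width is
$$2^k+\sum_{\ell=1}^i2^{k-k_\ell}\le5\cdot2^k+i.\tag{4}$$
Indeed, the terms with $k_\ell=k$ sum to at most $i$. Each value $k_\ell<k$ occurs at most twice, so the other terms sum to at most $4\cdot2^k$. This proves the width bound. For $t=0$, the final width is $s+1$.

By (4), the gate $C$ of the $i$-th serial step has size $O(2^{i/2}+i)=O(2^{i/2})$. In the final circuit its copies occupy $2^{s-i}$ time slots, each holding at most $2^t$ copies on disjoint qubits. The total depth between rounds is therefore
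$$\sum_{i=1}^s2^{s-i}\,O(2^{i/2})=O(2^s),$$
and the total size is at most $2^t$ times this sum. ∎

### A.4 Tensor-decomposed polynomial implementation

*Proof of Theorem 3.* **The circuit.** Absorb the sign of $\lambda_r$ into $p_{r,1}$ and put $\mu_r=|\lambda_r|/\Lambda$. Add terms of weight zero until their number is a power of two. The address is $\alpha=(h,r)$, where the bit $h$ is the first qubit. It has $a=\lceil\log R\rceil+1$ bits, and $M=2^a\le4R$.

For each $j$, apply Proposition 1 to the family
$$q_{(0,r)}=1,\qquad q_{(1,r)}=p_{r,j},$$
obtaining unitaries $U_{\alpha,j}(z_j)$. Put $D'=2^{\lceil\log D\rceil}$ and $U_{\alpha,j}=I$ for $D<j\le D'$. For integers $v,s,t$ chosen below, with $2^{s+t}=D'$, the circuit is as follows.

1. Prepare $\sum_{h,r}\sqrt{\mu_r/2}\,|h,r\rangle$ by Lemma 7(b).
2. Spread the address over $2^t$ registers, including the original one.
3. Run the circuit of Proposition 2 on $U_{\alpha,1},\dots,U_{\alpha,D'}$. In each round, implement each of the $2^t$ gates by Proposition 1, with its own address register and its own $v$ clean ancillas. Identity gates are omitted.
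4. Undo step 2 and apply a Hadamard gate to $h$.

**The output.** Step 3 preserves computational-basis addresses, so step 4 erases the copies. Before the last Hadamard gate, the state apart from clean ancillas is
$$\sum_{h,r}\sqrt{\mu_r/2}\;|h,r\rangle\otimes V_{h,r}|0\rangle,$$
where the $V_{h,r}$ are unitary. With $\zeta=\prod_jz_j^L$, Propositions 1 and 2 give
$$\langle0|V_{0,r}|0\rangle=\zeta,\qquad\langle0|V_{1,r}|0\rangle=\zeta\prod_jp_{r,j}(x_j).$$
Since $|\zeta|=1$, the first identity forces $V_{0,r}|0\rangle=\zeta|0\rangle$. Hence
$$f(\boldsymbol x)=\sum_r\mu_r\operatorname{Re}\langle0|V_{0,r}^\dagger V_{1,r}|0\rangle=\sum_r\mu_r\prod_jp_{r,j}(x_j)=\frac{p(\boldsymbol x)}\Lambda .$$

**Size.** Step 1 has size $O(M)$, steps 2 and 4 have size $O(aD')$, and step 3 has size $O(DML+D')$. The total is $O(RDL)$. Each variable enters through one application of Proposition 1, and so through $O(L)$ encoding gates.

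**Width and depth for $2\le m\le8$.** Take $v=t=0$ and use no ancillas in step 1. The width is $a+s+1=w_0+2$. The depth is at most the size, which is $O(RDL/m)$ in this range.

**Width for $m\ge9$.** Put
$$b=\lfloor m/9\rfloor,\qquad G=ML\ge2,\qquad v_*=\left\lceil\frac G{\log(2G)}\right\rceil,\qquad v=\min\{b,v_*\}.$$
Let $2^t$ be the largest power of two not exceeding $\min\{b/v,D'\}$.

The clean ancillas of step 3 number $2^tv\le b$. The register of Proposition 2 has at most $5b+\lceil\log D\rceil$ qubits. Extra address registers occur only if $t\ge1$, and then $v=v_*$. Since $\log G\cdot\log(2G)\le2G$, we have $a\le\log G\le2v_*$. The extra registers thus occupy at most $2^t\cdot2v\le2b$ qubits. The total is at most
$$a+\lceil\log D\rceil+8b=w_0+1+8b\le w_0+m .$$
Step 1 borrows $b$ clean ancillas from this budget.

**Depth for $m\ge9$.** Steps 1, 2 and 4 have depth $O(M/b+a+t)$, which is within the claimed bound. Since $v\le v_*\le2G/\log(2G)$, each round of step 3 has depth
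$$O(G/v+\log(2G))=O(G/v).$$
As $v\le G$, the whole of step 3 has depth $O(2^sG/v)$. There are two cases.

- If $2^t>b/(2v)$, then $2^sG/v=D'G/(2^tv)\le2D'G/b=O(RDL/m)$.
- If $2^t\le b/(2v)$, then $v=v_*$, and the maximality of $t$ gives $2^t=D'$. So $s=0$ and $2^sG/v\le\log(2G)$.

In both cases the depth is $O(RDL/m+\log(2RDL))$. ∎

## Appendix B: Lower bounds derivation

### B.1 Width

*Proof of Theorem 4.* **Complex paths.** For each $j$, choose a real $\theta_j^0$ with $c_j:=p_j(\cos\theta_j^0)\ne0$. We construct a continuous map $\gamma_j:\mathbb R\to\mathbb C$ with
$$\gamma_j(-\xi)=\overline{\gamma_j(\xi)},\qquad p_j(\cos\gamma_j(\xi))=c_j(1+|\xi|).\tag{5}$$
Let $\ell=\deg p_j\ge1$. For $\xi\ge0$, consider
$$y^\ell\Big[p_j\big((y+y^{-1})/2\big)-c_j(1+\xi)\Big].$$
This is a polynomial in $y$ of degree $2\ell$. Its leading and constant coefficients are nonzero and independent of $\xi$.

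The roots of a monic polynomial depending continuously on a parameter in a real interval can be enumerated by continuous functions [20, Theorem II.5.2]. Choose such a root $y(\xi)$ with $y(0)=e^{i\theta_j^0}$. It never vanishes, so $y(\xi)=e^{i\gamma_j(\xi)}$ for a continuous $\gamma_j$ with $\gamma_j(0)=\theta_j^0$. Extend $\gamma_j$ to negative $\xi$ by conjugation. Since $\theta_j^0$ and $p_j$ are real, the extension is continuous and satisfies (5).

Put $\boldsymbol\gamma(\boldsymbol\xi)=(\gamma_1(\xi_1),\dots,\gamma_D(\xi_D))$, $c=\prod_jc_j$ and $\sigma=\operatorname{sign}c$.

**A sum of squares.** Suppose that a PQC of width $w$ outputs $p/\Lambda'$. Measuring $Z^{(0)}$ gives $-\sigma$ with probability $(1-\sigma p/\Lambda')/2$. This probability is the sum of the squared moduli of $2^{w-1}$ amplitudes.

Each amplitude is a finite linear combination of functions $e^{i\langle\boldsymbol\nu,\boldsymbol\theta\rangle}$ with $\boldsymbol\nu\in\mathbb R^D$. For real $\boldsymbol\theta$, its real and imaginary parts are therefore real combinations of $\cos\langle\boldsymbol\nu,\boldsymbol\theta\rangle$ and $\sin\langle\boldsymbol\nu,\boldsymbol\theta\rangle$. We obtain entire functions $g_1,\dots,g_{2^w}$, satisfying $g_k(\overline{\boldsymbol\theta})=\overline{g_k(\boldsymbol\theta)}$, such that
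$$\frac12\left(1-\frac{\sigma\,p(\cos\theta_1,\dots,\cos\theta_D)}{\Lambda'}\right)=\sum_{k=1}^{2^w}g_k(\boldsymbol\theta)^2\tag{6}$$
on $[0,\pi]^D$. Both sides are entire, so (6) holds on all of $\mathbb C^D$.

**The contradiction.** Let $\mathbb S\subset\mathbb R^D$ be the sphere $\|\boldsymbol\xi\|_2=\Lambda'/|c|$. For $\boldsymbol\xi\in\mathbb S$ and $\boldsymbol\theta=\boldsymbol\gamma(\boldsymbol\xi)$, equation (5) gives
$$\sigma\,p(\cos\theta_1,\dots,\cos\theta_D)=|c|\prod_j(1+|\xi_j|)>|c|\,\|\boldsymbol\xi\|_2=\Lambda'.$$
So the left side of (6) is negative at all these points.

The map
$$\mathbb S\to\mathbb R^{2^w},\qquad\boldsymbol\xi\mapsto\big(\operatorname{Im}g_k(\boldsymbol\gamma(\boldsymbol\xi))\big)_k$$
is continuous, and it is odd by (5). If $2^w\le D-1$, the Borsuk–Ulam theorem gives a zero of this map. There every $g_k$ is real, so the right side of (6) is nonnegative. This is a contradiction, and hence $2^w\ge D$. ∎

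### B.2 Size and depth

*Proof of Theorem 5.* **Dimension of the polynomial family.** Put $\mathcal N=(L+1)^D$. Let $\Psi:\mathbb R^{RD(L+1)}\to\mathbb R^{\mathcal N}$ send the coefficients of the factors to the coefficients of $p$.

Choose exponent vectors $\boldsymbol n^{(1)},\dots,\boldsymbol n^{(R)}\in\{0,\dots,L\}^D$, and consider the point at which $p_{r,j}(x_j)=x_j^{n_j^{(r)}}$. Let $J$ be the set of exponent vectors that differ from some $\boldsymbol n^{(r)}$ in at most one coordinate. By the product rule, the image of the differential of $\Psi$ at this point is spanned by the monomials with exponents in $J$.

If the $\boldsymbol n^{(r)}$ are independent and uniform, then
$$\mathbb E|J|=\mathcal N\left[1-\Big(1-\frac{DL+1}{\mathcal N}\Big)^R\right]\ge\mathcal N\big(1-e^{-RDL/\mathcal N}\big)\ge\frac{RDL}2 .$$
The last step uses $RDL\le\mathcal N$ and $1-e^{-y}\ge y/2$ for $0\le y\le1$. Fix a choice with $|J|\ge RDL/2$, and let $\Psi_J$ consist of the coordinates of $\Psi$ indexed by $J$.

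Some $|J|\times|J|$ minor of the Jacobian of $\Psi_J$ is a nonzero polynomial. Thus $\Psi_J$ is a submersion outside a null set. A submersion is locally a coordinate projection, so preimages of null sets under $\Psi_J$ are null.

**Size.** Fix a circuit layout with $n$ gates. Its gate parameters, together with $\Lambda'$, range over a manifold of dimension at most $4n+1$. Fix also a product grid in $[-1,1]^D$ with $L+1$ points per axis. Interpolate $\Lambda'f$ on this grid by a polynomial of degree at most $L$ in each variable, and keep the coefficients indexed by $J$.

This defines a smooth map from the parameter manifold to $\mathbb R^J$. If $\Lambda'f=p$, it returns the corresponding coefficients of $p$. If $4n+1<|J|$, its image is null.

There are countably many layouts, so the union of these null images is null, and so is its preimage under $\Psi_J$. For all factor coefficients outside this preimage, every circuit that outputs a positive multiple of $p$ has size
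$$n\ge\frac{|J|-1}4\ge\frac{RDL-2}8\ge\frac{RDL}{24}=S.$$

**Depth.** A circuit of width $w$ and depth $\Delta$ has at most $w\Delta$ gates, so $\Delta\ge S/w$. Next, delete all gates outside the backward light cone of the measured qubit, which leaves the output unchanged. The $k$-th layer from the end retains at most $2^{k-1}$ gates. Applying the size bound to the remaining circuit gives $2^\Delta-1\ge S$. ∎
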